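# NEGATIVE INERTIA WITH LONG MEMORY FOR NON-MONOTONE EQUILIBRIUM PROBLEMS OF ANY ANGLE BELOW π

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in a real Hilbert space whose bifunction is convex and lower semicontinuous in its second variable and satisfies a two-sided Lipschitz-type condition. In place of monotonicity, we assume that increments of the point and of the associated operator make an angle of at most $\theta$, where $\pi/2\le\theta<\pi$. On every solvable problem of this kind, an anchored algorithm with negative, slowly decaying inertial weights reaches residual $O(N^{-r})$ with $N$ strongly convex subproblems, for each $r<\frac2\pi\arccos\sqrt{-\cos\theta}$. The bound is independent of the dimension, and restarts converge strongly and linearly under an error bound. In infinite dimension, no deterministic method using local information has an exponent above $2-2\theta/\pi$, which is at most $\sqrt2$ times our threshold. We also determine exactly which classes of uniformly bi-Lipschitz equations defined by quadratic two-point inequalities admit a deterministic dimension-free method using operator values. If an obtuse angle bound is imposed only relative to the solution, no such method exists. Finally, we obtain strong convergence for bilevel problems with a separable pseudomonotone lower level and a Lipschitz upper level that has the uniform P property and need not be monotone.

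**Keywords.** Equilibrium problem; Non-monotone bifunction; Negative inertia; Oracle complexity; Bilevel equilibrium problem.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $f:C\times C\to\mathbb R$ vanishes on the diagonal. We consider the equilibrium problem
$$\text{find } x\in C \text{ such that } f(x,y)\ge0\quad\forall y\in C, \tag{1.1}$$
and write $\Gamma$ for its solution set. Given a second bifunction $f_1$, the bilevel problem is to
$$\text{find } x\in \Gamma \text{ such that } f_1(x,y)\ge0\quad\forall y\in \Gamma. \tag{1.2}$$
The set $\Gamma$ is the zero set of the operator
$$Ax=\{a\in H: f(x,y)\ge\langle a,y-x\rangle\ \ \forall y\in C\},\qquad x\in C.$$
For a variational inequality, $f(x,y)=\langle F(x),y-x\rangle$ and $A=F+N_C$.

Tran, Muu and Nguyen [24] analysed the extragradient method for pseudomonotone bifunctions of Lipschitz type. Ayuba, Mbah, Ogbuisi and Akuchu [2] recently combined it with an anchor and an inertial term in order to solve (1.2). With the rules for the parameters omitted, their iteration reads as follows.

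**Algorithm 1.1** ([2]).

*Step 1.* $u_k=\sigma_kx_0+(1-\sigma_k)x_k+\vartheta_k(x_k-x_{k-1})$, where $0\le\vartheta_k<1/3$.

*Step 2.* Obtain $z_k$ from $u_k$ by an extragradient step for $f$ with a self-adaptive step size.

*Step 3.* $x_{k+1}=(1-\tau)u_k+\tau(z_k-\alpha_k\gamma w_k)$, where $w_k\in\partial_2f_1(z_k,z_k)$.

Their convergence theorem assumes that $f_1$ is strongly monotone and that $f(y,x^*)\le0$ for $y\in C$ and $x^*\in\Gamma$. For a variational inequality, the second assumption says that $F(y)$ and $y-x^*$ make at most a right angle. The recent rates of Boţ, Chenchene, Csetnek and Hulett [7] for hierarchical problems require monotonicity at both levels.

We ask whether the right angle is a real limit for methods of this type. Our assumption is
$$\langle a-a',x-x'\rangle\ge\cos\theta\,\|a-a'\|\,\|x-x'\|\qquad\forall (x,a),(x',a')\in\operatorname{gra}A, \tag{1.3}$$
with $\pi/2\le\theta<\pi$. At $\theta=\pi/2$ this is monotonicity, and at $\theta=\pi$ it would be vacuous.

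Condition (1.3) confines the scaled relative graph [20] of $A$ to a sector. Quan, Evens, Sepulchre and Patrinos [19] use it to model transistors. The proximal results of Evens, Pas, Latafat and Patrinos [10] cover related non-monotone operators, but take suitable resolvents as given. Explicit methods are known under $\rho$-cohypomonotonicity or a weak Minty condition [9], for $\rho L<1$, where $L$ is the Lipschitz constant [1]. For an operator that satisfies (1.3) and has a $1/\mu$-Lipschitz inverse, this requirement becomes $|\cos\theta|L/\mu<1$. At a fixed obtuse angle it therefore covers only bounded condition numbers. Interior-point, Newton and merit-function methods handle non-monotone problems of P type [11, 14] by using derivatives. To our knowledge, no dimension-free polynomial bound has been given for the Lipschitz-type problems satisfying (1.3).

We keep the anchor of Algorithm 1.1, reverse the sign of its inertia, and spread that inertia over the whole past. Put
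$$c=-\cos\theta,\qquad M=\frac1{\sin\theta},\qquad p_-=\frac2\pi\arccos\sqrt c,\qquad p_+=\frac2\pi\arccos c=2-\frac{2\theta}\pi .$$
Since $-\log\cos t$ is a power series in $t^2$ with nonnegative coefficients, we have $\cos^2(t/\sqrt2)\ge\cos t$ on $[0,\pi/2]$. Hence $p_-\le p_+\le\sqrt2\,p_-$.

Our contributions are the following.

- For solvable problems satisfying Conditions A of Section 3, every residual exponent below $p_-$ is attained, independently of the dimension. This is possible without knowing $\theta$ or the Lipschitz-type constant. Under an error bound, with known constants, convergence is strong and linear (Theorem 3.6 and Corollary 3.7).
- In infinite dimension, no deterministic method attains an exponent above $p_+$, even if it receives all derivatives at the points it queries (Theorem 3.9).
- A class of uniformly bi-Lipschitz equations defined by quadratic two-point inequalities admits a deterministic dimension-free method using operator values exactly when it does not contain both a positive and a negative multiple of the identity (Theorem 3.10).
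- For such methods, the right angle in the solution-relative assumption of [2] cannot be enlarged (Theorem 3.11).
- When the lower level is separable and pseudomonotone, strong monotonicity of a Lipschitz upper level can be replaced by the uniform P property (Theorem 3.13).

Several ingredients are borrowed. Negative momentum for games appears in [13], and local rates determined by the shape of the spectrum appear in [3]. Our weights discretize a fractional derivative [15], whose enlarged stability sector for linear equations is classical [16]. The nonlinear analysis follows the multiplier method of Zames and Falb [25], with the homotopy of Megretski and Rantzer [17] and exponential weights as in [6]. Resolvents are constructed by the method of continuity, which Gaponenko [12] used to build nested iterations for monotone equations. The lower bounds combine Nemirovsky's resisting oracle [18] with the growth of polynomials at a corner, which goes back to Szegő [22]; see [21] for related bounds in the monotone case.

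## 2. PRELIMINARIES

When $f(w,\cdot)$ is convex and lower semicontinuous, we define the subproblem and the residual by
$$\Pi_\lambda(w,u)=\operatorname*{argmin}_{y\in C}\Big\{\lambda f(w,y)+\tfrac12\|y-u\|^2\Big\},\qquad R_\lambda(x)=\frac{\|x-\Pi_\lambda(x,x)\|}{\lambda}.$$
For an unconstrained variational inequality, $R_\lambda(x)=\|F(x)\|$.

**Lemma 2.1** ([4]). *The point $y=\Pi_\lambda(w,u)$ is characterized by $y\in C$ and*
$$\lambda\big(f(w,z)-f(w,y)\big)\ge\langle u-y,z-y\rangle\quad\forall z\in C. \tag{2.1}$$
*Moreover, $R_\lambda(x)$ is nonincreasing in $\lambda$.*

**Lemma 2.2** ([24]; see also [2]). *Suppose that $f(x,z)\le f(x,y)+f(y,z)+\ell(\|x-y\|^2+\|y-z\|^2)$ on $C$. Let $u\in C$, $y=\Pi_\alpha(u,u)$ and $z=\Pi_\alpha(y,u)$. If $x\in C$ and $f(y,x)\le0$, then*
$$\|z-x\|^2\le\|u-x\|^2-(1-2\alpha\ell)\big(\|y-u\|^2+\|z-y\|^2\big).$$

**Lemma 2.3** (Hadamard–Lévy; see [8]). *If $F:H\to H$ is $C^1$ and every $DF(x)$ has an inverse of norm at most $K$, then $F$ is bijective and $F^{-1}$ is $K$-Lipschitz.*

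**Lemma 2.4** ([5]). *In an infinite-dimensional normed space, there is a Lipschitz retraction of the closed unit ball onto the unit sphere.*

**Lemma 2.5.** *For $x,a\in H$, we have $\langle a,x\rangle\ge-c\|a\|\|x\|$ if and only if $\|a+rx\|\ge r\sin\theta\,\|x\|$ for all $r>0$. In that case,*
$$\max\{\|x\|,t\|a\|\}\le M\|x+ta\|\qquad\forall t>0. \tag{2.2}$$

*Proof.* The forward implication and (2.2) follow from $s^2-2css'+s'^2\ge(1-c^2)s^2$. Conversely, if $\langle a,x\rangle<0$, minimizing $\|x+a/r\|$ over $r>0$ gives $\|x\|^2-\langle a,x\rangle^2/\|a\|^2\ge(1-c^2)\|x\|^2$. ∎

## 3. MAIN RESULTS

**Conditions A**

- **(A1)** $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in C$.
- **(A2)** For some $L>0$ and all $x,y,z\in C$,
$$|f(x,y)+f(y,z)-f(x,z)|\le\tfrac L2\big(\|x-y\|^2+\|y-z\|^2\big).$$
- **(A3)** The operator $A$ satisfies (1.3), with $\pi/2\le\theta<\pi$.

Condition (A2) holds for $f(x,y)=\langle F(x),y-x\rangle+\psi(y)-\psi(x)$ whenever $F$ is $L$-Lipschitz. No weak continuity is assumed.

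**Conditions B**

- **(B1)** $0<p<p_-$, so that $\gamma:=\cos\frac{\pi p}2-c\big/\cos\frac{\pi p}2$ is positive.
- **(B2)** $\lambda>0$ and $\eta:=\sqrt{\lambda L}\le\gamma/36$.
- **(B3)** $0<\sigma\le1/2$.

**Algorithm 3.1.**

*Initialization.* Choose $x_0\in C$. Put $h=\sigma^{1/p}$, $q=1-h$, $\nu_1=pq$ and $\nu_{j+1}=q\,\frac{j-p}{j+1}\,\nu_j$. Set $k=1$.

*Step 1.* Compute $u_k=x_0+\sum_{j=1}^{k-1}\nu_j(x_{k-j}-x_0)$.

*Step 2.* Compute $x_k=\operatorname*{argmin}_{y\in C}\{\lambda f(x_{k-1},y)+\frac12\|y-u_k\|^2\}$.

Increase $k$ by one and return to Step 1.

The weights are positive and satisfy $\sum_j\nu_jz^j=1-(1-qz)^p$, so their sum is $1-\sigma$. With $x_k=x_0$ for $k<0$ and $\vartheta_j=\sum_{i>j}\nu_i$, Step 1 becomes
$$u_k=\sigma x_0+(1-\sigma)x_{k-1}-\sum_{j\ge1}\vartheta_j(x_{k-j}-x_{k-j-1}).$$
Thus every inertial coefficient is negative. The method stores its past iterates, and we measure its cost by the number of subproblems.

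**Lemma 3.2.** *Let Conditions A and B hold. For every $t>0$ and $u\in H$ there is a unique $(x,a)\in\operatorname{gra}A$ with $x+ta=u$. The map $J_t:u\mapsto x$ is $M$-Lipschitz, and*
$$\|\Pi_\lambda(w,u)-J_\lambda u\|\le\eta\,\|w-J_\lambda u\|\qquad\forall w\in C. \tag{3.1}$$

*Proof.* Uniqueness and the Lipschitz bound follow from (2.2).

For existence when $t=\lambda$, iterate $y_{n+1}=\Pi_\lambda(y_n,u)$. Apply (2.1) to $y_n$ with $z=y_{n+1}$ and to $y_{n+1}$ with $z=y_n$, and add. This gives
$$\|y_{n+1}-y_n\|^2\le\lambda\big(f(y_{n-1},y_{n+1})-f(y_{n-1},y_n)-f(y_n,y_{n+1})\big).$$
By (A2), $\|y_{n+1}-y_n\|\le\eta\|y_n-y_{n-1}\|$, so $y_n\to x\in C$. For $z\in C$, (2.1) and two uses of (A2) give
$$\begin{aligned}
\lambda^{-1}\langle u-y_{n+1},z-y_{n+1}\rangle&\le f(y_{n+1},z)+\tfrac L2\|z-x\|^2+o(1)\\
&\le f(x,z)-f(x,y_{n+1})+L\|z-x\|^2+o(1).
\end{aligned}$$
Lower semicontinuity yields $\lambda^{-1}\langle u-x,z-x\rangle\le f(x,z)+L\|z-x\|^2$. Replace $z$ by $x+s(z-x)$, use convexity, divide by $s$ and let $s\downarrow0$. We obtain $(u-x)/\lambda\in Ax$.

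Suppose that $J_t$ is everywhere defined and $|t'-t|<t/M$. By (2.2), the map $v\mapsto u-\frac{t'-t}{t}(v-J_tv)$ is a contraction. Its fixed point gives a solution for $t'$. Repeating this step reaches every positive parameter.

Finally, let $x=J_\lambda u$ and $y=\Pi_\lambda(w,u)$. Add $\lambda f(x,y)\ge\langle u-x,y-x\rangle$ to (2.1) with $z=x$. Then
$$\|x-y\|^2\le\lambda\big(f(w,x)+f(x,y)-f(w,y)\big)\le\tfrac{\eta^2}2\big(\|w-x\|^2+\|x-y\|^2\big),$$
which implies (3.1). ∎

Put $\rho=\sqrt q$; by (B3), $\rho\ge1/2$. Let $\mathcal X$ be the space of sequences $\xi:\mathbb Z\to H$ that vanish for $k\le0$ and satisfy $\|\xi\|^2:=\sum_k\rho^{-2k}\|\xi_k\|^2<\infty$. In the complexification of $H$, define
$$\hat\xi(\varphi)=\sum_k\rho^{-k}\xi_ke^{ik\varphi},\qquad\zeta(\varphi)=1-\rho e^{i\varphi},\qquad[\xi]_s^2=\int|\zeta|^s\|\hat\xi\|^2\,dm,$$
where $dm=d\varphi/2\pi$ on $[-\pi,\pi]$. Note that $\operatorname{Re}\zeta>0$ and $h/2\le|\zeta|\le2$.

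The next lemma turns the angle condition on pairs of points into an inequality for whole trajectories.

**Lemma 3.3.** *Let $\xi,b\in\mathcal X$ satisfy $\langle b_j-b_k,\xi_j-\xi_k\rangle\ge-c\|b_j-b_k\|\|\xi_j-\xi_k\|$ for all $j,k\in\mathbb Z$. Then, for $0\le s<1$,*
$$\int|\zeta|\operatorname{Re}\langle\hat b,\hat\xi\rangle\,dm\ \ge\ -\frac{c}{\cos(\pi s/2)}\,[\xi]_{1+s}\,[b]_{1-s}. \tag{3.2}$$

*Proof.* Let $\Lambda(z)=(1-\rho z)(1-\rho/z)$, so that $\Lambda(e^{i\varphi})=|\zeta|^2$. For $v>0$, choose $\omega\in(0,\rho)$ with $\omega+1/\omega=\rho+1/\rho+v/\rho$. Then $\Lambda(z)+v=(\rho/\omega)(1-\omega z)(1-\omega/z)$, and therefore
$$\frac v{\Lambda(z)+v}=\sum_{l\in\mathbb Z}r_lz^l\qquad(\omega<|z|<1/\omega),$$
where $r_l$ is a positive constant times $\omega^{|l|}$. Setting $z=\rho$ shows that $\sum_lr_l\rho^l=1$. Define
$$E_v(b,\xi)=\frac12\sum_{j,k\in\mathbb Z}r_{j-k}\,\rho^{-j-k}\langle b_j-b_k,\xi_j-\xi_k\rangle .$$
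The sum converges absolutely. Expanding it and using Parseval's identity gives
$$E_v(b,\xi)=\sum_k\rho^{-2k}\langle b_k,\xi_k\rangle-\sum_{j,k}r_{j-k}\langle\rho^{-j}b_j,\rho^{-k}\xi_k\rangle=\int\frac{|\zeta|^2}{|\zeta|^2+v}\operatorname{Re}\langle\hat b,\hat\xi\rangle\,dm .$$
The hypothesis and the Cauchy–Schwarz inequality give $E_v(b,\xi)\ge-c\,E_v(\xi,\xi)^{1/2}E_v(b,b)^{1/2}$. Integrating and applying Cauchy–Schwarz again,
$$\int_0^\infty E_v(b,\xi)\,v^{-\frac12}dv\ge-c\Big(\int_0^\infty E_v(\xi,\xi)\,v^{\frac{1+s}2-1}dv\Big)^{\frac12}\Big(\int_0^\infty E_v(b,b)\,v^{\frac{1-s}2-1}dv\Big)^{\frac12}.$$
Now use $\int_0^\infty\frac{\Lambda}{\Lambda+v}v^{\alpha-1}dv=\pi\Lambda^\alpha/\sin\pi\alpha$ with $\alpha=\frac12$ and $\alpha=\frac{1\pm s}2$. ∎

**Lemma 3.4.** *Let Conditions A and B hold, and let $(x^*,a^*)\in\operatorname{gra}A$ and $g\in\mathcal X$. Suppose that $\xi$ and $b$ vanish for $k\le0$ and that*
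$$(x^*+\xi_k,\ a^*+b_k/\lambda)\in\operatorname{gra}A,\qquad\xi_k+b_k=(\nu*\xi)_k+g_k\qquad(k\ge1). \tag{3.3}$$
*Then $\xi\in\mathcal X$ and $\gamma[\xi]_{1+p}\le3\|g\|$.*

*Proof.* For $s\in[0,p]$, let $\nu^s$ be the coefficient sequence of $1-(1-qz)^s$. Convolution with $\nu^s$ multiplies transforms by $1-\zeta^s$. Consider (3.3) with $\nu^s$ in place of $\nu$. Since $(\nu^s*\xi)_k$ involves only earlier terms, Lemma 3.2 shows that $g_1,\dots,g_k$ determine $\xi_k$ and $b_k$.

Assume first that $\xi\in\mathcal X$. Then $b\in\mathcal X$ and $\hat b=\hat g-\zeta^s\hat\xi$. Put $X=[\xi]_{1+s}$ and $Y=[g]_{1-s}\le\sqrt2\|g\|$. We have $[b]_{1-s}\le X+Y$ and $\operatorname{Re}\zeta^s\ge|\zeta|^s\cos(\pi s/2)$. Hence (3.2) gives
$$XY-X^2\cos\frac{\pi s}2\ge-\frac c{\cos(\pi s/2)}X(X+Y).$$
By (B1), $\gamma X\le2Y$. Since $|\zeta|^{1+s}\ge h^2/4$, we conclude that
$$\gamma[\xi]_{1+s}\le3\|g\|,\qquad\|\xi\|\le\frac2h[\xi]_{1+s}\le K\|g\|,\qquad K:=\frac6{\gamma h}. \tag{3.4}$$

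It remains to prove that $\xi\in\mathcal X$. Call $s$ *stable* if this holds for every input $g\in\mathcal X$. The value $s=0$ is stable, because then $\|\xi_k\|\le M\|g_k\|$.

Let $s$ be stable, and let $s'\in[0,p]$ satisfy $K\sup|\zeta^s-\zeta^{s'}|\le1/2$. Let $\xi$ be the solution for $s'$, and let $T_n$ denote truncation to $k\le n$. Up to index $n$, the sequence $\xi$ agrees with the solution for $s$ with input $g+(\nu^{s'}-\nu^s)*T_n\xi\in\mathcal X$. By (3.4),
$$\|T_n\xi\|\le K\|g\|+\tfrac12\|T_n\xi\|\qquad\forall n.$$
Thus $s'$ is stable. Since $s\mapsto\zeta^s$ is uniformly continuous in the supremum norm, finitely many such steps reach $s=p$. ∎

**Lemma 3.5.** *Let Conditions A and B hold, and let $x^*=J_{\lambda/\sigma}x_0$. Then Algorithm 3.1 satisfies*
$$\|x_N-x^*\|\le27\,\gamma^{-1}h^{-3/2}e^{-Nh/2}\|x_0-x^*\|\qquad\forall N\ge1.$$

*Proof.* Fix $N$. For the analysis, replace Step 2 by $x_k=J_\lambda u_k$ when $k>N$. This does not change $x_N$.

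Let $d=x_0-x^*$ and $a^*=\sigma d/\lambda\in Ax^*$. For $k\ge1$, write $u_k=y_k+\lambda a_k$ with $a_k\in Ay_k$, and put
$$\xi_k=y_k-x^*,\qquad b_k=\lambda(a_k-a^*),\qquad e_k=x_k-y_k,\qquad\tau_k=\sum_{j\ge k}\nu_j .$$
Set these sequences equal to zero for $k\le0$. Then Step 1 is exactly (3.3), with $g=\nu*e+\tau d$.

The sequence $e$ has finite support. Since $\sum_j\nu_jq^{-j}=1$, we have $\tau_k\le q^k$ and $\sum_j\nu_j\rho^{-j}\le1$. Thus $\|g\|\le\|e\|+h^{-1/2}\|d\|$. By Lemma 3.4, $X=[\xi]_{1+p}$ is finite and
$$\gamma X\le3\|e\|+3h^{-1/2}\|d\|. \tag{3.5}$$

By (3.1), we have $\|e_1\|\le\eta(\|d\|+\|\xi_1\|)$ and
$$\|e_k\|\le\eta\big(\|e_{k-1}\|+\|\xi_k-\xi_{k-1}\|\big)\qquad(k\ge2).$$
Taking differences multiplies a transform by a factor of modulus $|\zeta|/\rho$, and $|\zeta|^2\le2|\zeta|^{1+p}$. Therefore $\|e\|\le2\eta(\|e\|+\sqrt2X+\|d\|)$. By (B2), this gives
$$\|e\|\le\gamma X/6+\|d\|.$$
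Together with (3.5), it yields $X\le12\gamma^{-1}h^{-1/2}\|d\|$. Finally,
$$\|x_N-x^*\|\le\rho^N(\|\xi\|+\|e\|)\le e^{-Nh/2}\big(2X/h+\gamma X/6+\|d\|\big),$$
which proves the claim. ∎

**Theorem 3.6.** *Let Conditions A and B hold, and run Algorithm 3.1 for*
$$N\ge\frac2h\log\frac{27}{\gamma h^{5/2}} \tag{3.6}$$
*iterations.*

1. *If $\Gamma\ne\emptyset$, then $R_\lambda(x_N)\le6M^2\sigma\operatorname{dist}(x_0,\Gamma)/\lambda$.*
2. *Suppose also that $\|a\|\ge\mu\operatorname{dist}(x,\Gamma)$ on $\operatorname{gra}A$ for some $\mu>0$, and take $\sigma=\lambda\mu/(2M(1+\lambda\mu))$. Then $\operatorname{dist}(x_N,\Gamma)\le\frac12\operatorname{dist}(x_0,\Gamma)$. If the method is repeatedly restarted from its output, the outputs converge strongly and $R$-linearly to a point of $\Gamma$.*
3. *If $\|a-a'\|\ge\mu\|x-x'\|$ on $\operatorname{gra}A$ for some $\mu>0$, then $\Gamma$ is a singleton and part 2 applies.*

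*In particular, let $0<r<p_-$ and $0<\varepsilon<1$. With suitable parameters, part 1 gives residual $\varepsilon L\operatorname{dist}(x_0,\Gamma)$ in $O(\varepsilon^{-1/r})$ iterations, and each halving in part 2 takes $O((1+L/\mu)^{1/r})$ iterations. The constants depend only on $\theta$ and $r$.*

*Proof.* We keep the notation $x^*$, $a^*$, $d$ of Lemma 3.5. By that lemma and (3.6),
$$\|x_N-x^*\|\le h\|d\|\le\sigma\|d\|.$$
Comparing $(x^*,a^*)$ with $(z,0)$ for $z\in\Gamma$, (2.2) gives $\|d\|\le M\operatorname{dist}(x_0,\Gamma)$.

For part 1, write $x_N=J_\lambda x_N+\lambda a$. By (2.2),
$$\lambda\|a\|\le\lambda\|a^*\|+M\|x_N-x^*-\lambda a^*\|\le3M\sigma\|d\|.$$
By (3.1), $R_\lambda(x_N)\le(1+\eta)\|a\|$, and the bound follows.

For part 2,
$$\operatorname{dist}(x_N,\Gamma)\le\sigma\|d\|+\frac{\|a^*\|}\mu\le M\sigma\Big(1+\frac1{\lambda\mu}\Big)\operatorname{dist}(x_0,\Gamma)=\tfrac12\operatorname{dist}(x_0,\Gamma).$$
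Also $\|x_N-x_0\|\le2M\operatorname{dist}(x_0,\Gamma)$, so the distances between successive outputs decay geometrically. The limit lies in $\Gamma$, which is closed because it is the fixed point set of $J_\lambda$.

In part 3, $J_t$ is $1/(t\mu-1)$-Lipschitz, hence a contraction, when $t\mu>2$. Its unique fixed point is the only element of $\Gamma$.

For the last assertion, take $p=(r+p_-)/2$ and equality in (B2). In part 1, take $\sigma=\varepsilon\lambda L/(6M^2)$. The right side of (3.6) is $O(\sigma^{-1/p}\log(1/\sigma))=O(\sigma^{-1/r})$. ∎

**Corollary 3.7.** *There is a method that uses neither $\theta$ nor $L$ and has the following property. On every solvable problem satisfying Conditions A, its output after $N$ subproblems has $R_1=O(N^{-r})$ for every $r<p_-$.*

*Proof.* At stage $n$, run Algorithm 3.1 from $x_0$ for $4n2^n$ iterations with each of the choices
$$p=\frac i{n+1},\qquad\lambda=2^{-j},\qquad\sigma=2^{-np}\qquad(1\le i,j\le n).$$
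Retain the output with the smallest $R_1$ found so far.

Fix $r<p_1<p_2<p_-$ with $p_1>0$. For all large $n$, one trial has $p\in[p_1,p_2]$ and a value of $\lambda$, independent of $n$, for which Conditions B and (3.6) hold. By Theorem 3.6 and Lemma 2.1, its output has $R_1\le R_\lambda=O(2^{-np_1})$. The first $n+1$ stages use $O(n^32^n)$ subproblems. ∎

We turn to lower bounds. Let $H$ be infinite-dimensional, $C=H$ and $f(x,y)=\langle F(x),y-x\rangle$, so that $A=F$. A *value method* chooses points $y_1,\dots,y_N$ deterministically and adaptively, receives each $F(y_j)$, and outputs $y_{N+1}$. One such query suffices to evaluate $f$ or to solve a subproblem. A *local method* receives the germ of $F$ at $y_j$, and so knows all derivatives there and their adjoints.

**Lemma 3.8** (cf. [18]). *Let $S$ be a bounded linear operator on a separable real Hilbert space $\mathcal H$, and let $x^\circ\in\mathcal H$ and $b\in\mathbb R$. For every value method with $N$ queries there is a linear isometry $U:\mathcal H\to H$ with the following property. If $S_U=USU^*+b(I-UU^*)$ and $F(x)=S_U(x-Ux^\circ)$, then*
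$$\|y_{N+1}-Ux^\circ\|\ge\inf\{\|P(S)x^\circ\|:\ P\in\mathbb R[z],\ \deg P\le N,\ P(0)=1\}.$$

*Proof.* Let $V_j=\operatorname{span}\{Sx^\circ,\dots,S^jx^\circ\}$ and $V_0=\{0\}$. When $y_j$ is queried, extend $U$ from $V_{j-1}$ to $V_j$ so that the image of $V_j\ominus V_{j-1}$ is orthogonal to $y_1,\dots,y_j$. After the output, extend $U$ so that the image of $V_N^\perp$ is orthogonal to $y_1,\dots,y_{N+1}$.

Then $U^*y_j\in V_{j-1}$, so $F(y_j)$ depends only on the restriction of $U$ to $V_j$. The answers are therefore consistent. Finally, $\|y_{N+1}-Ux^\circ\|\ge\|U^*y_{N+1}-x^\circ\|$ and $U^*y_{N+1}\in V_N$. ∎

For a probability measure on $\mathbb C$ that is symmetric under conjugation, let $L^2_{\mathbb R}$ denote the real Hilbert space of square-integrable functions with $g(\bar w)=\overline{g(w)}$.

**Theorem 3.9.** *Let $\pi/2\le\theta<\pi$, $N\ge1$ and $\mu=\frac12(N+1)^{-p_+}\sin\theta$. For every local method with $N$ queries there is a $5$-Lipschitz $C^\infty$ map $F$ that satisfies (1.3) and $\|F(x)-F(x')\|\ge\mu\|x-x'\|$, and has a zero $z^*\ne0$ with*
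$$\|y_{N+1}-z^*\|\ge\tfrac13\|z^*\|,\qquad\|F(y_{N+1})\|\ge\tfrac\mu3\|z^*\|.$$

*Proof.* We first treat value methods. Let $\Sigma=\{z:|\arg z|\le\theta\}\cup\{0\}$ and $\Psi(w)=-(1-w)^{p_+}/w$. For $0<\varphi<2\pi$,
$$\Psi(e^{i\varphi})=\big(2\sin(\varphi/2)\big)^{p_+}e^{i(1-p_+/2)(\pi-\varphi)}\in\Sigma .$$
Put $w_0=N/(N+1)$, $\delta=-\Psi(w_0)$ and $\delta_0=(N+1)^{-p_+}$. Then $\delta_0\le\delta\le2$.

Equip the unit circle with harmonic measure at $w_0$. On $L^2_{\mathbb R}$, let $S$ be multiplication by $\delta+\Psi$, and take $x^\circ=1$ and $b=\delta$. For $P$ as in Lemma 3.8, the function $w^NP(\delta+\Psi(w))$ is holomorphic in the disc, is continuous on its closure, and equals $w_0^N$ at $w_0$. Hence
$$\|P(S)x^\circ\|\ge w_0^N\ge1/e.$$
Lemma 3.8 gives an affine map $F_0$ whose zero $Ux^\circ$ has norm one and lies at distance at least $1/e$ from the output.

For $s\in[0,1]$, the operator $S_s=(1-s)S_U+sI$ is normal and has norm at most $4$. Its spectrum lies in $\delta'+\Sigma$ for some $\delta'\ge\delta_0$. Therefore
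$$\|(S_s+rI)^{-1}\|\le(2\mu+r\sin\theta)^{-1}\qquad\forall r\ge0. \tag{3.7}$$

Now take a local method. We may assume that its queries are distinct. We simulate it by a value method for $F_0$, as follows. When $y_j$ is queried, choose a smooth $\chi_j:H\to[0,1]$ such that:

- $\chi_j=1$ near $y_j$;
- $\chi_j$ is supported in a closed ball about $y_j$, of radius at most $\mu/(300N)$, containing no earlier query;
- $\|\nabla\chi_j(x)\|\,\|x-y_j\|\le\mu/(6N)$ for all $x$.

A slowly varying function of $\log\|x-y_j\|$ has these properties. Put
$$F_j(x)=(1-\chi_j(x))F_{j-1}(x)+\chi_j(x)\big(F_{j-1}(y_j)+x-y_j\big),$$
and answer with the germ $x\mapsto F_{j-1}(y_j)+x-y_j$. This answer can be computed from $F_0(y_1),\dots,F_0(y_j)$, and it is the germ of $F=F_N$ at $y_j$. Choose $F_0$ for this value method as above.

By induction, $F_j$ is $5$-Lipschitz and each $DF_j(x)$ lies within $j\mu/N$ of some $S_s$. Indeed, $DF_j$ is a convex combination of $DF_{j-1}$ and $I$, plus a term of norm at most $6\|x-y_j\|\|\nabla\chi_j(x)\|\le\mu/N$. By (3.7) and Lemma 2.3, each $F+rI$ is bijective and
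$$\|F(x)-F(x')+r(x-x')\|\ge(\mu+r\sin\theta)\|x-x'\|\qquad\forall r\ge0 .$$
Lemma 2.5 gives (1.3), and $r=0$ gives the stated lower Lipschitz bound.

Finally, $\sup\|F-F_0\|\le\mu/50$, so (3.7) gives $\|z^*-Ux^\circ\|\le1/100$. Since $1/e-0.01>1.01/3$, both conclusions follow. ∎

Thus the best possible residual exponent lies in $[p_-,p_+]$. The next theorem shows that Algorithm 3.1 reaches the exact boundary of dimension-free solvability among bi-Lipschitz classes defined by quadratic inequalities.

For an arbitrary set $\mathcal Q\subset\mathbb R^3$, let $\mathcal F$ be the class of maps $F:H\to H$ such that
$$\alpha_0\|x-x'\|^2+\alpha_1\langle F(x)-F(x'),x-x'\rangle+\alpha_2\|F(x)-F(x')\|^2\ge0$$
for all $x,x'$ and all $(\alpha_0,\alpha_1,\alpha_2)\in\mathcal Q$. Lipschitz continuity, strong monotonicity, cohypomonotonicity and (1.3) all have this form. Put
$$\mathcal R=\{z\in\mathbb C:\ \alpha_0+\alpha_1\operatorname{Re}z+\alpha_2|z|^2\ge0\ \ \forall(\alpha_0,\alpha_1,\alpha_2)\in\mathcal Q\}.$$
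A real number $t$ belongs to $\mathcal R$ exactly when $tI\in\mathcal F$.

**Theorem 3.10.** *Suppose that $\mathcal R$ is nonempty and bounded and that $0\notin\mathcal R$.*

1. *If $\mathcal R$ does not contain real numbers of both signs, then every $F\in\mathcal F$ has a unique zero. Algorithm 3.1, applied to $F$ or to $-F$, halves the distance to it. The sign, the parameters and the number of iterations depend only on $\mathcal Q$.*
2. *Otherwise, for every $N$ and every value method with $N$ queries, some affine $F\in\mathcal F$ has a unique zero $z^*$ with $\|y_{N+1}-z^*\|\ge\|z^*\|=1$.*

*Proof.* For part 1, after a change of sign, the compact set $\mathcal R$ misses $(-\infty,0]$. Hence it lies in $\{\mu\le|z|\le L,\ |\arg z|\le\theta\}$ for some $\mu,L>0$ and $\theta\in[\pi/2,\pi)$. For $F\in\mathcal F$ and $x\ne x'$, consider the number with modulus $\|F(x)-F(x')\|/\|x-x'\|$ whose argument is the angle between these two increments. It belongs to $\mathcal R$. So Conditions A hold and part 3 of Theorem 3.6 applies.

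For part 2, let $a<0<b$ belong to $\mathcal R$. On the circle with diameter $[a,b]$ we have $|z|^2=(a+b)\operatorname{Re}z-ab$. Each defining inequality is therefore affine in $\operatorname{Re}z$ there, so the whole circle lies in $\mathcal R$.

Equip this circle with harmonic measure at $0$. Let $S$ be multiplication by $z$ on $L^2_{\mathbb R}$, and let $x^\circ=1$. Then $\|P(S)x^\circ\|\ge|P(0)|$ for every polynomial $P$. The operator $S_U$ of Lemma 3.8 is normal with spectrum in $\mathcal R$, so the resulting map belongs to $\mathcal F$. ∎

It is essential that (1.3) compares all pairs of points. If the angle is controlled only relative to the solution, as in [2], no obtuse angle can be allowed.

**Theorem 3.11.** *For every $\theta\in(\pi/2,\pi)$ there are $L,\mu>0$ with the following property. For every $N$ and every value method with $N$ queries, there is an $L$-Lipschitz map $F$ with a zero $z^*\ne0$ such that*
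$$\langle F(z),z-z^*\rangle\ge\cos\theta\,\|F(z)\|\|z-z^*\|,\qquad\|F(z)\|\ge\mu\|z-z^*\|\qquad\forall z\in H,$$
*and yet $\|y_{N+1}-z^*\|\ge\|z^*\|$.*

*Proof.* Let $\Phi$ be the retraction of Lemma 2.4 on the unit ball and the identity outside it. Answer all queries with $\Phi$. Then choose a unit vector $e$ orthogonal to the queries, the answers and the output.

Let $P$ be the projection onto $e^\perp$, and put $D=1+1/c>2$ and $z^*=De$. For $z=x+se$ with $x\perp e$, put $\chi=\min\{1,|s|\}$ and
$$\tilde\Phi(x)=P\Phi(x)-|\langle\Phi(x),e\rangle|\,e,\qquad F(z)=(1-\chi)\tilde\Phi(x)+\chi\Big(x+\frac{s-D}D\,e\Big).$$
The map $\tilde\Phi(x)-x$ is bounded and Lipschitz, and it vanishes for $\|x\|\ge1$. Thus $F$ is Lipschitz, with a constant independent of $N$ and $e$. It agrees with all the answers, and $F(z^*)=0$.

We check the two inequalities with $\mu=1/(7(D+2))$. If $|s|\ge1$, then $F(z)=x+(s-D)e/D$ and both are immediate. If $|s|<1$, then $\langle F(z),e\rangle\le-\chi/2$ and $s-D<0$, and there are two cases.

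*Case 1:* $\|x\|\ge1$. Here $PF(z)=x$, so $\langle F(z),z-z^*\rangle\ge0$. Also $\|z-z^*\|\le(D+2)\|x\|\le(D+2)\|F(z)\|$.

*Case 2:* $\|x\|<1$. Here $1/c\le\|z-z^*\|\le D+2$, so
$$\langle F(z),z-z^*\rangle\ge\langle PF(z),x\rangle\ge-\|F(z)\|\ge-c\|F(z)\|\|z-z^*\|.$$
Since $\|\tilde\Phi(x)\|=1$, we also have $\|F(z)\|\ge\max\{\chi/2,\,1-3\chi\}\ge1/7$.

The last assertion holds because $y_{N+1}\perp z^*$. ∎

We now return to the bilevel problem. Let $H=H_1\times\dots\times H_m$, of any dimension, and $C=C_1\times\dots\times C_m$. For an $L$-Lipschitz map $G:C\to H$ and $x,x'\in C$, write
$$E_i=\langle G_i(x)-G_i(x'),x_i-x_i'\rangle,$$
with positive and negative parts $E_i^\pm\ge0$. The map has the *uniform P property* [11] with modulus $\beta\in(0,L]$ if $\max_iE_i\ge\beta\|x-x'\|^2$ for all $x,x'\in C$. For $m=1$ this is strong monotonicity.

**Lemma 3.12.** *Let $f(x,y)=\langle G(x),y-x\rangle$. If $K\ge1$ and $\sum_iE_i^-\le K\sum_iE_i^+$ for all $x,x'\in C$, then Conditions A hold with $c=(K-1)/(K+1)$. Under the uniform P property this applies with $K=L/\beta$, and part 3 of Theorem 3.6 applies with $\mu=\beta$.*

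*Proof.* Here $A=G+N_{C_1}\times\dots\times N_{C_m}$. For two points of its graph, the numbers $\tilde E_i=\langle a_i-a_i',x_i-x_i'\rangle$ satisfy $\tilde E_i\ge E_i$. Hence $\sum\tilde E_i^-\le K\sum\tilde E_i^+$, which is equivalent to
$$\sum_i\tilde E_i\ge-\frac{K-1}{K+1}\sum_i|\tilde E_i|.$$
Since $\sum_i|\tilde E_i|\le\|a-a'\|\|x-x'\|$, (A3) follows. The remaining claims follow from $\sum_i|E_i|\le L\|x-x'\|^2$ and $\max_i\tilde E_i\ge\beta\|x-x'\|^2$. ∎

Take $f_1(x,y)=\langle G(x),y-x\rangle$ as the upper level of (1.2), where $G$ has the uniform P property. As the lower level, take $\sum_ig_i(x_i,y_i)$. We assume that each $g_i:C_i\times C_i\to\mathbb R$:

- is continuous, vanishes on the diagonal, and is convex in its second variable;
- satisfies the Lipschitz-type inequality of Lemma 2.2;
- has a nonempty solution set $\Gamma_i$, with $g_i(y,x)\le0$ for $y\in C_i$ and $x\in\Gamma_i$.

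The lower-level solution set is then $\Gamma=\prod_i\Gamma_i$.

We combine Algorithm 3.1 with the shrinking sets of [23]. Fix $\alpha>0$ with $2\alpha\ell<1$, a point $v^0\in C$, and $D^0=C$. Given $v^n$, compute $y_i^n$ and $z_i^n$ from $v_i^n$ and $g_i$ as in Lemma 2.2, and put
$$D_i^{n+1}=\{x\in D_i^n:\|z_i^n-x\|\le\|v_i^n-x\|\}.$$
Let $v^{n+1}$ be the output of Algorithm 3.1 for $f_1$ on $D^{n+1}=\prod_iD_i^{n+1}$. This run starts at $P_{D^{n+1}}v^n$ and uses the parameters of Theorem 3.6, part 2, with $\mu=\beta$. By Lemma 3.12, its length depends only on $L/\beta$.

**Theorem 3.13.** *Under these assumptions, (1.2) has a unique solution, and $v^n$ converges strongly to it.*

*Proof.* By Lemma 2.2, the closed convex product sets $D^n$ and $D^\infty=\bigcap_nD^n$ contain $\Gamma$. By Lemma 3.12, the variational inequality for $G$ has a unique solution $w^n$ on $D^n$ and a unique solution $w$ on $D^\infty$.

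A variational inequality on a product set holds block by block. Since $w\in D^n$, we have $\langle G_i(w^n),w_i^n-w_i\rangle\le0$ for each $i$. Hence
$$\beta\|w^n-w\|^2\le\max_i\langle G_i(w),w_i-w_i^n\rangle .$$
Thus $\{w^n\}$ is bounded. Its weak cluster points lie in $D^\infty$, so the right side has nonpositive upper limit. Therefore $w^n\to w$.

By Theorem 3.6, $\|v^{n+1}-w^{n+1}\|\le\frac12\|v^n-w^{n+1}\|$. It follows that
$$\|v^{n+1}-w\|\le\tfrac12\|v^n-w\|+\tfrac32\|w^{n+1}-w\|,$$
so $v^n\to w$. Since $w\in D^{n+1}$, we also have $z^n\to w$. Lemma 2.2 then gives $y^n\to w$. Passing to the limit in (2.1) for $y_i^n$ shows that $w\in\Gamma$.

As $\Gamma\subset D^\infty$, the point $w$ solves (1.2). Any two solutions of (1.2) satisfy $E_i\le0$ for every $i$, and hence coincide. ∎

## 4. EXAMPLES

Both examples are analytic.

**Example 4.1.** Consider a solvable complementarity problem
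$$x\ge0,\qquad G(x)\ge0,\qquad\langle G(x),x\rangle=0$$
in $\mathbb R^m$. Let $G$ be Lipschitz and of class $P_*(\kappa)$, which means that $\sum E_i^-\le(1+4\kappa)\sum E_i^+$. For affine maps, this is the class treated by interior-point methods in [14]. Lemma 3.12 gives
$$c=\frac{2\kappa}{1+2\kappa},\qquad p_-=\frac2\pi\arcsin\frac1{\sqrt{1+2\kappa}}>\frac2{\pi\sqrt{1+2\kappa}} .$$
Step 2 of Algorithm 3.1 is $x_k=\max\{0,u_k-\lambda G(x_{k-1})\}$. By Theorem 3.6, the residual $\varepsilon L\operatorname{dist}(x_0,\Gamma)$ is reached with
$$O\big(\varepsilon^{-\frac\pi2\sqrt{1+2\kappa}}\big)$$
evaluations of $G$. The constant depends only on $\kappa$. No derivatives or linear systems are needed.

**Example 4.2.** Consider three players with scalar strategies and costs $\frac12x_i^2+4x_ix_{i+1}$, with indices taken modulo $3$. Then $G_i(x)=x_i+4x_{i+1}$.

On the plane $x_1+x_2+x_3=0$ we have $\langle Gx,x\rangle=-\|x\|^2$. Thus $G$ is not pseudomonotone with respect to its zero. On that plane, every forward step $x-\alpha Gx$ multiplies the norm by at least $1+\alpha$.

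However, for every $x\ne0$ some product $x_iG_i(x)$ is positive. If a coordinate vanishes, choose $i$ with $x_i\ne0=x_{i+1}$. Otherwise the three numbers $x_ix_{i+1}$ have a positive product, so one of them is positive. By compactness of the unit sphere, $G$ has the uniform P property.

Hence the restarted Algorithm 3.1 converges linearly to the Nash equilibrium on any product of nonempty closed intervals. Each player uses only its own past strategies and its own partial derivative. By Theorem 3.13, this game can also serve as the upper level of (1.2).

## 5. CONCLUSION

An anchor combined with negative long-memory inertia gives dimension-free polynomial complexity for solvable problems under Conditions A, at every angle below $\pi$. For deterministic methods using operator values, the critical angle is therefore $\pi$ when all pairs of points are compared. It cannot exceed $\pi/2$ when points are compared only with the solution.

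We have not determined the exact residual exponent at obtuse angles: it lies between $p_-$ and $p_+$, whose ratio is at most $\sqrt2$. The lower bounds do not cover randomized methods. The bilevel theorem requires a separable lower level, stores a growing number of half-spaces, and gives no rate.
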